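# The Value of Knowing What Determines What: Optimal Iteration Exponents for Mixed-Integer Problems with Implicit Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Sirvent, and Wollner solve mixed-integer problems with black-box Lipschitz equations to tolerance $\varepsilon$ in $O(\varepsilon^{-\bar n})$ iterations, where $\bar n$ is the largest number of arguments of an equation. We determine how far this exponent can be lowered for each individual model with a rational constraint matrix, given which arguments each equation determines in a stable way. The answer is the best constant $\kappa$ in an entropy inequality attached to the model. The unchanged algorithm needs $O(\varepsilon^{-\kappa}+\log(1/\varepsilon))$ iterations. For $0\le\gamma<\kappa$, every randomized method needs $\Omega(\varepsilon^{-\gamma})$ evaluations once the Lipschitz constant is large enough, and this proviso cannot be dropped. Every rational number that is at least one occurs as $\kappa$. For one model with seven bivariate equations, $\kappa$ is the sum-difference constant of Katz and Tao. Finally, using a theorem of Yashfe, we show that it is undecidable whether $\kappa<\bar n$.

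*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Lipschitz Optimization, Oracle Complexity, Entropy, Matroids.

## 1. Introduction

Many mixed-integer models contain nonlinear equations that are accessible only through simulation. If Lipschitz constants are known, such models can still be solved globally by a sequence of mixed-integer linear problems (MILPs). Methods for explicit nonlinearities are given in [10, 19]. Schmidt, Sirvent, and Wollner [20] treat implicit equations by excluding a box around every infeasible iterate; see [8] for general norms. Their iteration bound [20, Theorem 3.4] has order $\varepsilon^{-\bar n}$, where $\bar n$ is the largest number of arguments of an equation.

Over all models, this order is optimal [14]. For a particular model it may be far too large. The experiments in [20] show a large gap between gas networks with and without a cycle, which is attributed there to the effective dimension of the nonlinearities. Moreover, an implicit equation often determines some of its arguments although no formula for them exists. For instance, the flow in a pipe and one pressure determine the other pressure. Such dependencies interact with each other and with the linear constraints. We ask for the effective dimension of the entire system.

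A *model* consists of a bounded MILP with rational constraint matrix, the arguments of each equation, and the arguments that each equation determines stably. It does not include the functions themselves. In Section 2 we attach a number $\kappa\le\bar n$ to every model. In Sections 3 and 4 we prove the following, where $L$ is the Lipschitz constant.

1. For every fixed $L$, the algorithm of [20] needs $O(\varepsilon^{-\kappa}+\log(1/\varepsilon))$ iterations, without being told the dependencies.
2. For $0\le\gamma<\kappa$ and sufficiently large $L$, every randomized method needs $\Omega(\varepsilon^{-\gamma})$ evaluations.
3. For every fixed $L$, the number of iterations is at most a constant times the worst-case cost of the best method for Lipschitz constant $L+2$, plus $O(\log(1/\varepsilon))$.

The case studies in Section 5 show that $\kappa$ cannot be found by counting degrees of freedom. It can be fractional, it need not be attained for any finite $L$, and no algorithm decides whether it equals $\bar n$.

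The closest results outside optimization are the entropy bounds for the size of a database join with functional dependencies [1, 7, 9] and the guessing numbers of Riis [17]. Without linear equations, $\kappa$ is a bound of this type. Those results concern arbitrary finite relations. What is new here is that such a bound, extended to linear constraints, is the optimal exponent for Lipschitz equations in real variables. Grouping iterates by scale is standard in Lipschitz optimization [2, 16]. The instance-dependent bounds in [2, 23] concern a single objective function and do not address systems of equations. Other borrowed techniques are credited where they are used.

## 2. Problem Definition

As in [20], the problem is

$$\min\{h^\top x:\ x\in X,\ F_i(x_{c(i)})=0,\ i\in[p]\},\tag{1}$$

where $X=\{x\in\mathbb R^n\times\mathbb Z^m: Ax\ge b,\ x\in[\underline x,\bar x]\}$ and $\emptyset\ne c(i)\subseteq[n]$. Throughout, $A$ is rational, the bounds are finite, and $X\neq\emptyset$. The function $F_i$ is defined on $D_i=[\underline x_{c(i)},\bar x_{c(i)}]$, and $\bar n=\max_i|c(i)|$. Index sets as subscripts denote projections of vectors and sets. Distances are measured in the maximum norm, which is zero on the empty index set.

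A *model* consists of $X$, $h$, the sets $c(i)$, and subsets $s(i)\subseteq c(i)$.

**Definition 2.1.** Let $L\ge1$. An *$L$-instance* of a model is a tuple of $L$-Lipschitz functions $F_i:D_i\to\mathbb R$ such that

$$|y_j-y_j'|\le|F_i(y)|+|F_i(y')|\tag{2}$$

whenever $j\in s(i)$ and $y,y'\in D_i$ differ only in coordinate $j$.

After scaling, (2) holds if $F_i$ is strongly monotone in its $j$th argument. It provides neither a formula for a solution nor its existence. The setting of [20] is the case in which all $s(i)$ are empty.

A point $x\in X$ is *$r$-feasible* if $|F_i(x_{c(i)})|\le r$ for all $i$. The *dependencies* of the model are the pairs $(U,j)$ with $j\in s(i)$ and $U=c(i)\setminus\{j\}$ for some $i$. Applying (2) to $(x'_U,x_j)$ and $(x'_U,x'_j)$ gives

$$|x_j-x'_j|\le L\|x_U-x'_U\|+2r\tag{3}$$

for all dependencies and all $r$-feasible $x,x'$.

To *solve* an instance means either to report correctly that (1) is infeasible, or to return an $\varepsilon$-feasible point whose objective value is at most that of every feasible point. Let $\mathrm{ev}_L(\varepsilon)$ be the smallest $k$ such that some randomized method with at most $k$ function evaluations solves every $L$-instance with probability at least $1/2$. The method knows the model and has unlimited computing power.

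Fixing the integer variables decomposes $X$ into finitely many nonempty polytopes $P\subseteq\mathbb R^n$, called *slices*. Let $V_P$ be the linear space parallel to the affine hull of $P$. Since $A$ is rational, the lattice $\Lambda_P=V_P\cap\mathbb Z^n$ spans $V_P$.

A set $Z\subseteq\mathbb R^n$ is *admissible* if $x_U=x'_U$ implies $x_j=x'_j$, for all $x,x'\in Z$ and all dependencies $(U,j)$. It is *$K$-admissible* if, more strongly, $|x_j-x'_j|\le K\|x_U-x'_U\|$. All random vectors below have finite support, and $H$ denotes Shannon entropy in bits.

**Definition 2.2.** The *exponent* of the model is the smallest $\kappa\ge0$ such that

$$H(\xi_{c(i)})\le\kappa\,\eta(\xi),\qquad \eta(\xi):=\max_{j\in[n]}H(\xi_j),$$

for all $i\in[p]$ and all random vectors $\xi$ whose support is an admissible subset of some $\Lambda_P$.

Subadditivity of entropy gives $\kappa\le\bar n$. Taking $\xi$ uniform shows that every admissible $S\subseteq\Lambda_P\cap[-N,N]^n$ with $|S_{c(i)}|=|S|$ satisfies

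$$|S|\le(2N+1)^\kappa.\tag{4}$$

We fix a relative interior point $x^P$ of each slice and three constants:

- an integer $\mu\ge1$ such that every point of every $V_P$ is within distance $\mu$ of $\Lambda_P$;
- a number $\rho>0$ such that $x^P+v\in P$ whenever $v\in V_P$ and $\|v\|\le\rho$;
- an upper bound $\sigma\ge1$ on the side lengths of $[\underline x,\bar x]$.

Asymptotic notation refers to $\varepsilon\to0$. Its constants may depend on the model and on $L$, but not on the instance.

## 3. Algorithm

We restate the method of [20]. It solves every instance [20, Theorem 3.3] and makes no use of the sets $s(i)$.

> **Algorithm 1** (Schmidt, Sirvent, and Wollner).
>
> 1. Set $\Omega_i\leftarrow D_i$ for all $i$.
> 2. Minimize $h^\top x$ over all $x\in X$ with $x_{c(i)}\in\Omega_i$, $i\in[p]$. If there is no such point, report infeasibility and stop.
> 3. If the minimizer $x$ is $\varepsilon$-feasible, return it.
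> 4. For every $i$ with $|F_i(x_{c(i)})|>\varepsilon$, remove from $\Omega_i$ the open ball with center $x_{c(i)}$ and radius $|F_i(x_{c(i)})|/L$. Go to Step 2.

Let $\mathrm{it}_L(\varepsilon)$ be the largest number of executions of Step 2, over all $L$-instances and all choices of minimizers. Clearly, $\mathrm{ev}_L\le p\cdot\mathrm{it}_L$.

For a given $L$-instance, an *$(i,r)$-packing* is a set of $2Lr$-feasible points of one slice such that any two of them satisfy $\|x_{c(i)}-x'_{c(i)}\|\ge r$. We set $r_t=2^t\varepsilon/L$.

**Lemma 3.1.** *Apart from at most two iterations, the iterates of Algorithm 1 can be partitioned into $(i,r_t)$-packings, one for each slice, each $i\in[p]$, and each integer $t\ge0$ with $r_t\le\sigma$.*

*Proof.* In every iteration except the last, the largest violation $v=\max_l|F_l(x_{c(l)})|$ exceeds $\varepsilon$. Classify the iterate by its slice, an index $i$ attaining $v$, and the integer $t\ge0$ with $Lr_t<v\le2Lr_t$. The iterate is $2Lr_t$-feasible. By Step 4, every later iterate differs from it by more than $r_t$ in the coordinates $c(i)$. If $r_t>\sigma$, then $\Omega_i$ becomes empty and the next iteration is the last. □

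The next lemma turns the approximate dependencies (3) into exact ones. Let $q=\lceil19\mu L\rceil$.

**Lemma 3.2.** *Let $Y\subseteq P$ be an $(i,r)$-packing with $r\le\sigma$. There is a set $S\subseteq\Lambda_P$ with $|S_{c(i)}|=|S|\ge q^{-n}|Y|$ whose points have norm at most $4\mu\sigma/r$, are congruent to each other modulo $q$, and satisfy*

$$|z_j-z'_j|\le L\|z_U-z'_U\|+16\mu L\tag{5}$$

*for all dependencies. This set is $(L+1)$-admissible.*

*Proof.* For $x\in Y$ choose $z(x)\in\Lambda_P$ within distance $\mu$ of $3\mu(x-x^P)/r$. Its norm is at most $3\mu\sigma/r+\mu\le4\mu\sigma/r$. The images $z,z'$ of distinct points satisfy $\|z_{c(i)}-z'_{c(i)}\|\ge3\mu-2\mu>0$. Inequality (3), applied to $2Lr$-feasible points, yields

$$|z_j-z'_j|\le2\mu+L(\|z_U-z'_U\|+2\mu)+12\mu L,$$

which implies (5). Let $S$ be a largest residue class of $z(Y)$ modulo $q$.

Take $z,z'\in S$. If $z_U=z'_U$, then $|z_j-z'_j|<q$ by (5), and hence $z_j=z'_j$. Otherwise $\|z_U-z'_U\|\ge q$, and the right-hand side of (5) is at most $(L+1)\|z_U-z'_U\|$. □

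**Theorem 3.3.** *For every model and every $L\ge1$,*

$$\mathrm{it}_L(\varepsilon)=O\big(\varepsilon^{-\kappa}+\log(1/\varepsilon)\big).$$

*Proof.* By Lemma 3.2 and (4), an $(i,r_t)$-packing with $r_t\le\sigma$ has at most

$$q^n(9\mu\sigma/r_t)^\kappa=q^n(9\mu\sigma L/\varepsilon)^\kappa\,2^{-t\kappa}$$

points. We sum over the packings of Lemma 3.1. For $\kappa>0$ the sum over $t$ is geometric. For $\kappa=0$ it has $O(\log(1/\varepsilon))$ bounded terms. □

## 4. Lower Bounds

We first show that a single solution can be hidden at any one of many well-separated points of a $K$-admissible set. The counting step is the classical one from [14].

**Lemma 4.1.** *Let $Z\subseteq P$ be compact and $K$-admissible, where $K\ge0$. Suppose that $Z$ contains points $z^1,\dots,z^R$ whose projections onto $c(i)$ have mutual distance at least $5\varepsilon$. Then $\mathrm{ev}_L(\varepsilon)\ge R/2-1$ for all $L\ge K+1$.*

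*Proof.* For $l\in[p]$ let $G_l=(K+1)\operatorname{dist}(\cdot,Z_{c(l)})$. Suppose that $y,y'\in D_l$ differ only in a coordinate $j\in s(l)$. Let $z,z'\in Z_{c(l)}$ be nearest points to $y,y'$, at distances $d,d'$. With $U=c(l)\setminus\{j\}$ we get

$$|y_j-y'_j|\le d+d'+K\|z_U-z'_U\|\le(K+1)(d+d').$$

Thus $G_l$ satisfies (2), and so does every larger function.

We define $L$-instances $F^0,\dots,F^R$ by $F^\nu_l=G_l$ for $l\ne i$, and by

$$F_i^0=\max\{G_i,2\varepsilon\},\qquad F_i^\nu(y)=\max\big\{G_i(y),\min\{2\varepsilon,\|y-z^\nu_{c(i)}\|\}\big\},\quad\nu\in[R].$$

The closed balls $B_\nu$ of radius $2\varepsilon$ around the points $z^\nu_{c(i)}$ are disjoint, and $F_i^\nu=F_i^0$ outside $B_\nu$. The point $z^\nu$ is feasible for $F^\nu$. A correct answer for $F^\nu$ is therefore an $\varepsilon$-feasible point $x$, and every such point has $x_{c(i)}\in B_\nu$.

Consider a method with at most $k$ evaluations. Fix its random choices and run it on $F^0$. Its evaluations of $F_i^0$ and its output meet at most $k+1$ of the balls. For every other $\nu$, the run on $F^\nu$ is identical and its answer is wrong. Averaging over the random choices gives $R/2\le k+1$. □

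**Remark 4.2.** The proof remains valid if an evaluation also returns any information that depends only on an arbitrarily small neighborhood of the point, such as pointwise Lipschitz constants. Moreover, if $l\ne i$ and $s(l)=\{j\}$, then $G_l$ can be replaced by the explicit constraint $y_j-f(y_U)$, where $f$ is a $K$-Lipschitz extension of the map $z_U\mapsto z_j$, $z\in Z$.

We can now compare Algorithm 1 with all other methods.

**Theorem 4.3.** *For every model and every $L\ge1$,*

$$\mathrm{it}_L(\varepsilon)=O\big(\mathrm{ev}_{L+2}(\varepsilon)+\log(1/\varepsilon)\big).$$

*Proof.* Let $Y\subseteq P$ be an $(i,r_t)$-packing with $r_t\le\sigma$. By Lemma 3.1 it suffices to show

$$|Y|=O\big(1+2^{-t}\,\mathrm{ev}_{L+2}(\varepsilon)\big).\tag{6}$$

Take $S$ from Lemma 3.2. If $|S|\le1$, then $|Y|\le q^n$. Otherwise, normalizing the difference of two points of $S$ shows that there is a unit vector $v\in V_P$ with $v_{c(i)}\ne0$ and $|v_j|\le(L+1)\|v_U\|$ for all dependencies. We fix one vector with these properties, depending only on $P$, $i$, and $L$.

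The set $S'=S+[0,1]v$ is $(L+1)$-admissible. To see this, let $w=z+av$ and $w'=z'+a'v$ be two of its points. If $z_U=z'_U$, then $z_j=z'_j$, and the claim follows from the choice of $v$. Otherwise $d=\|w_U-w'_U\|\ge q-1\ge18\mu L$, and (5) gives

$$|w_j-w'_j|\le1+L(d+1)+16\mu L\le(L+1)d.$$

Let $\theta=\rho r_t/(5\mu\sigma)$. Then $Z=x^P+\theta S'$ is a compact $(L+1)$-admissible subset of $P$. Restricting $a$ to multiples of $2^{-t}$ gives at least $2^t|S|$ points of $Z$. Their projections onto $c(i)$ have mutual distance at least $\theta2^{-t}\|v_{c(i)}\|$, which is a fixed positive multiple of $\varepsilon$. Hence a ball of radius $5\varepsilon$ contains $O(1)$ of these projections, and we can greedily select a constant fraction with mutual distance at least $5\varepsilon$. Lemma 4.1 gives $2^t|S|=O(1+\mathrm{ev}_{L+2}(\varepsilon))$, which proves (6). □

It remains to show that $\kappa$ is the true exponent. The random vectors in Definition 2.2 may be spread over an arbitrarily large range, and their dependencies are arbitrary maps. We first compress them into a small cube without disturbing the linear equations. We use type classes as in [3, 7] and a random modular reduction in the spirit of Ruzsa [18]. For later use we allow $\xi$ to violate the dependencies, and we set

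$$\Delta(\xi)=\sum_{(U,j)}H(\xi_j\mid\xi_U),$$

where the sum runs over all dependencies.

**Lemma 4.4.** *Let $\xi$ take values in $\Lambda_P$, let $\gamma\ge0$, and suppose that $H(\xi_{c(i)})-\Delta(\xi)>\gamma\,\eta(\xi)$. Then there are an integer $N\ge1$ and an admissible set $S\subseteq\Lambda_P\cap[-N,N]^n$ with*

$$|S_{c(i)}|=|S|>(4N+1)^\gamma.$$

*Proof.* By continuity we may assume that all probabilities are rational. Let $T$ tend to infinity through multiples of their common denominator. Let $\mathcal T$ be the set of $n\times T$ matrices in which each value $a$ of $\xi$ occurs as a column exactly $T\Pr[\xi=a]$ times. For $J\subseteq[n]$, let $\mathcal T_J$ be the set of their submatrices $u_J$ with rows in $J$.

Column permutations act transitively on $\mathcal T_J$. Thus $|\mathcal T_J|$ is a multinomial coefficient, and $|\mathcal T_J|=2^{TH(\xi_J)+o(T)}$ by Stirling's formula. Transitivity also shows that all fibers of $\mathcal T_{U\cup\{j\}}\to\mathcal T_U$ have the same size, namely $2^{TH(\xi_j\mid\xi_U)+o(T)}$.

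For every dependency, number the elements of each fiber consecutively. This gives every matrix a label that consists of one number per dependency. Choose one matrix above each element of $\mathcal T_{c(i)}$ and keep those with the most frequent label. We obtain a set $\mathcal R$ with

$$|\mathcal R_{c(i)}|=|\mathcal R|\ge2^{T(H(\xi_{c(i)})-\Delta(\xi))-o(T)},$$

on which $u_U=u'_U$ implies $u_j=u'_j$ for every dependency.

The hypothesis implies $\eta(\xi)>0$. Let $\Gamma=\max_j|\mathcal T_{\{j\}}|=2^{T\eta(\xi)+o(T)}$ and choose a prime $Q\in[2n\Gamma,4n\Gamma]$. The entries of the matrices do not grow with $T$. For large $T$, distinct rows are therefore distinct modulo $Q$.

Draw $w$ uniformly from $\{0,\dots,Q-1\}^T$. Call $u\in\mathcal R$ *good* if $aw\not\equiv u_jw\pmod Q$ for all $j$ and all $a\in\mathcal T_{\{j\}}\setminus\{u_j\}$. Each such congruence has probability $1/Q$. Hence $u$ is good with probability at least $1-n\Gamma/Q\ge1/2$. Fix $w$ such that at least half of the matrices in $\mathcal R$ are good.

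Since $uw\in\Lambda_P$, there is a point $\phi(u)\in uw+Q\Lambda_P$ of norm at most $N:=\mu Q$. Among the good matrices, keep those with the most frequent value of $\lfloor\phi(u)/Q\rfloor\in\{-\mu,\dots,\mu\}^n$. Any two of them satisfy, for every $j$,

$$\phi(u)_j=\phi(u')_j\iff u_jw\equiv u'_jw\pmod Q\iff u_j=u'_j.$$

Their image $S$ under $\phi$ is therefore admissible, and

$$|S_{c(i)}|=|S|\ge\frac{|\mathcal R|}{2(2\mu+1)^n}.$$

Since $N=2^{T\eta(\xi)+o(T)}$, the claim follows for large $T$. □

If the hypothesis of the lemma held with $\gamma=\kappa$, its conclusion would contradict (4). Hence every random vector in $\Lambda_P$ satisfies

$$H(\xi_{c(i)})\le\kappa\,\eta(\xi)+\Delta(\xi).\tag{7}$$

We now use $S$ as the digit set of a self-similar set. This makes the dependencies Lipschitz with a constant that does not depend on $\varepsilon$.

**Theorem 4.5.** *For every model and every $\gamma$ with $0\le\gamma<\kappa$, there is an $L_0$ such that $\mathrm{ev}_L(\varepsilon)=\Omega(\varepsilon^{-\gamma})$ for all $L\ge L_0$.*

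*Proof.* By the definition of $\kappa$, the hypothesis of Lemma 4.4 holds for some $P$, some $i$, and some $\xi$ with $\Delta(\xi)=0$. Take $S$ and $N$ from that lemma, set $\beta=4N+1$, and let

$$Z=\Big\{x^P+\rho\sum_{t\ge1}\beta^{-t}a^t:\ a^1,a^2,\ldots\in S\Big\}.$$

This set is compact. It lies in $P$ because $N/(\beta-1)=1/4$.

Suppose that the digit sequences of $x,x'\in Z$, restricted to the coordinates in $J$, first differ at position $t$. Since $2N/(\beta-1)=1/2$, summing the geometric series gives

$$\tfrac12\rho\beta^{-t}\le\|x_J-x'_J\|\le\tfrac12\rho\beta^{1-t}.\tag{8}$$

Let $(U,j)$ be a dependency. If the sequences first differ in coordinate $j$ at position $t$, then they also differ on $U$ at position $t$, because $S$ is admissible. By (8), $Z$ is $\beta$-admissible.

For small $\varepsilon$, let $t$ be the largest integer with $\rho\beta^{-t}\ge10\varepsilon$. Choose one point of $Z$ for each sequence of $t$ initial digits. Distinct digits differ on $c(i)$. By (8), the projections of the chosen points onto $c(i)$ have mutual distance at least $5\varepsilon$. Their number is

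$$|S|^t\ge\beta^{\gamma t}\ge\big(\rho/(10\beta\varepsilon)\big)^\gamma,$$

and it tends to infinity since $|S|\ge2$. Lemma 4.1 proves the claim with $L_0=\beta+1$. □

Thus $\kappa$ is the infimum of the exponents that are valid for all $L$, both for Algorithm 1 and for the best possible method. The conclusion of [20] proposes local Lipschitz information, better iterates, and presolve and sampling as remedies. By Remark 4.2, none of them lowers this exponent, provided that the Lipschitz information is pointwise.

## 5. Case Studies

If all $s(i)$ are empty, then $\kappa=\max_{P,i}\dim P_{c(i)}$. Indeed, $\dim P_{c(i)}$ suitable coordinates determine $\xi_{c(i)}$ linearly, and Lemma 4.1 applies to $Z=P$. We now turn to models with dependencies.

### 5.1. Gas Networks

In the model of [20, Section 4.1], the equation of a pipe $a=(u,v)$ involves two pressures $p_u,p_v$ and a flow $q_a$. Supplies and demands are fixed. We treat the pipe law as a black box that determines each of the two pressures. After scaling, the Weymouth equation is of this kind if the lower pressure bounds are positive.

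Since $H(p_u,p_v,q_a)=H(p_u,q_a)$, we have $\kappa\le2$. On a tree, mass conservation fixes the flows, so $\kappa\le1$. The bound of [20] gives the exponents $3$ and, after fixing the flows, $2$.

Suppose that the network consists of pipes only and that the linear constraints have a solution strictly within all pressure and flow bounds. Starting from this solution, shift all pressures by a common small amount and, if there is a cycle, send a small flow around it. The resulting set is $1$-admissible. By Lemma 4.1 and Theorem 3.3, both $\mathrm{ev}_L$ and $\mathrm{it}_L$ are $\Theta(\varepsilon^{-2})$ with a cycle and $\Theta(\varepsilon^{-1})$ on a tree, for every $L\ge2$. These lower bounds concern the black-box class, not the Weymouth equation itself.

### 5.2. Fractional Exponents

Let $E_1,\dots,E_k$ be subsets that cover a nonempty finite set $E$. The *covering model* has variables $x_e\in[0,1]$ for $e\in E$ and $y_t\in[0,1]$ for $t\in[k]$. For every $t$ and every $e\in E_t$, it has a bivariate equation that determines $x_e$ from $y_t$. One further equation has the arguments $x_E$ and determines nothing. The fractional covering number is

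$$\alpha=\min\Big\{\sum_t\lambda_t:\ \lambda\ge0,\ \sum_{t:\,e\in E_t}\lambda_t\ge1\ \text{ for all }e\in E\Big\}\ge1.$$

The next result is a Lipschitz version of the join-size bound in [1].

**Proposition 5.1.** *The covering model has $\kappa=\alpha$. For every $L\ge2$, both $\mathrm{ev}_L$ and $\mathrm{it}_L$ are $\Theta(\varepsilon^{-\alpha})$. Every rational number $\alpha\ge1$ occurs.*

*Proof.* A random vector with admissible support satisfies $H(x_{E_t},y_t)=H(y_t)\le\eta$. Shearer's inequality [4] states that $H(x_E)\le\sum_t\lambda_tH(x_{E_t})$ for every feasible $\lambda$. Hence $\kappa\le\alpha$.

By duality, there are weights $w_e\ge0$ with total $\alpha$ and $\sum_{e\in E_t}w_e\le1$ for all $t$. Let $N=\lfloor1/(5\varepsilon)\rfloor$ and $G=\prod_{e\in E}\{1,\dots,\lfloor N^{w_e}\rfloor\}$. Each grid $G_{E_t}$ has at most $N$ points. Number them along a Hamiltonian path of the grid graph. This gives a map $\pi_t:G_{E_t}\to[N]$ with $\|g-g'\|\le|\pi_t(g)-\pi_t(g')|$.

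The points

$$\tfrac1N\big(g,\pi_1(g_{E_1}),\dots,\pi_k(g_{E_k})\big),\qquad g\in G,$$

form a $1$-admissible set of size $\Omega(N^\alpha)$. Their projections onto $x_E$ have mutual distance at least $5\varepsilon$. Lemma 4.1 and Theorem 3.3 now give the first two claims. Finally, for $1\le\ell\le k$, the $k$ cyclic intervals of length $\ell$ in $\mathbb Z/k\mathbb Z$ have $\alpha=k/\ell$. □

For example, $k=3$ and $\ell=2$ give a model with six variables and complexity $\Theta(\varepsilon^{-3/2})$.

Linear equations lead to less familiar exponents. The *sum-difference constant* $\mathrm{SD}$ is the smallest number such that

$$H(\zeta-\zeta')\le\mathrm{SD}\cdot\max\{H(\zeta),H(\zeta'),H(\zeta+\zeta')\}$$

for all integer-valued, possibly dependent, random variables $\zeta,\zeta'$; see [21]. It arises in the Kakeya problem and satisfies $1.77898\le\mathrm{SD}\le11/6$ [12, 13]. The upper bound was slightly improved in [6]. To our knowledge, the exact value is unknown.

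Consider the model with variables $u,v\in[-1,1]^2$, $w,z\in[-2,2]^2$, and $y\in[0,1]^3$, and with the linear equations $w=u+v$ and $z=u-v$. Six bivariate equations determine the coordinates of $u$ from $y_1$, those of $v$ from $y_2$, and those of $w$ from $y_3$. A seventh equation has the arguments $z_1,z_2$ and determines nothing.

**Proposition 5.2.** *This model has $\kappa=\mathrm{SD}$.*

*Proof.* For a random vector with admissible support, $H(u)$, $H(v)$, and $H(w)$ are at most $\eta$. For a large integer $N$, the additive map $(a_1,a_2)\mapsto a_1+Na_2$ is injective on the supports of $u,v,w,z$. Hence $H(z)\le\mathrm{SD}\cdot\eta$. The arguments of each other equation have joint entropy at most $\eta$. Thus $\kappa\le\mathrm{SD}$.

Conversely, let $\zeta,\zeta'$ be given and put $\eta_0=\max\{H(\zeta),H(\zeta'),H(\zeta+\zeta')\}$. Let $(u_1,v_1)$ and $(u_2,v_2)$ be independent copies of $(\zeta,\zeta')$, and set $w=u+v$ and $z=u-v$. Let $y_1,y_2,y_3$ be injective integer encodings of $u,v,w$. This vector has admissible support in the lattice of the model, and each coordinate has entropy at most $2\eta_0$. Therefore $2H(\zeta-\zeta')=H(z)\le2\kappa\eta_0$, and so $\mathrm{SD}\le\kappa$. □

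### 5.3. Matroids and Undecidability

Let $M$ be a matroid on $[n]$ of rank $d\ge1$, and let $B$ be a basis; see [15] for terminology. The *model of $M$* has $X=[0,1]^n$. For every circuit $C$ and every $j\in C$, it has an equation with arguments $C$ that determines $j$. One further equation has the arguments $B$ and determines nothing. The construction follows the idea of the matroidal networks in [5].

The matroid is *almost entropic* if its rank function is a pointwise limit of entropy functions $J\mapsto H(\xi_J)$. We use the standard fact that these limits form a convex cone; see [22, Section 2.2]. In part (c) below, we differentiate a nonlinear representation to obtain a linear one, as Ingleton [11] did for algebraic matroids.

**Theorem 5.3.** *The model of $M$ has the following properties.*

*(a) We have $\kappa\le d$, with equality if and only if $M$ is almost entropic.*

*(b) If $M$ is representable over $\mathbb R$, then $\mathrm{ev}_L(\varepsilon)=\Omega(\varepsilon^{-d})$ for all sufficiently large $L$.*

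*(c) If $M$ is not representable over $\mathbb R$, then for every $L$ there is a $\delta>0$ with $\mathrm{it}_L(\varepsilon)=O(\varepsilon^{-d+\delta})$.*

*Proof.* (a) Let $\xi$ have admissible support, and let $I$ be a maximal independent subset of $J\subseteq[n]$. The circuits show that $\xi_I$ determines $\xi_J$ and that every basis containing $I$ determines $\xi$. Thus

$$H(\xi)-(d-\operatorname{rk}J)\,\eta(\xi)\le H(\xi_J)\le\operatorname{rk}(J)\,\eta(\xi).$$

This gives $\kappa\le d$. If $\kappa=d$, then $H(\xi)/\eta(\xi)\to d$ along a sequence of such vectors. Hence $H(\xi_J)/\eta(\xi)\to\operatorname{rk}J$ for all $J$, and $M$ is almost entropic.

Conversely, suppose that $H(\xi_J)\to\operatorname{rk}J$ for all $J$ along a sequence of random vectors. After relabeling, they take values in $\Lambda_P=\mathbb Z^n$. We have $H(\xi_B)\to d$, $\eta(\xi)\to1$, and $\Delta(\xi)\to0$. Now (7) gives $\kappa\ge d$.

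(b) Let $a_1,\dots,a_n\in\mathbb R^d$ represent $M$, and let $W=\{(a_j^\top u)_{j\in[n]}:u\in\mathbb R^d\}$. Each vector of a circuit is a linear combination of the others, so $W$ is $K$-admissible for some $K$. Moreover, $W_B=\mathbb R^B$. The projection of $Z=(x^P+W)\cap X$ onto $B$ thus has interior points. Lemma 4.1 applies with $R=\Omega(\varepsilon^{-d})$.

(c) Fix $L$. We claim that there is an integer $k\ge3$ with the following property for all $L$-instances: whenever a cube in $\mathbb R^B$ of side $\ell>0$ is divided into $k^d$ congruent closed subcubes, one of them contains the projection of no $(\ell/k)$-feasible point.

Suppose not. For each $k$, take a counterexample and choose one such point above each subcube. After scaling by $1/\ell$ and translating, we obtain a finite set $Y^k\subset\mathbb R^n$ with three properties:

- The projection $Y^k_B$ is a $(1/k)$-dense subset of $[0,1]^B$.
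- Some point of $Y^k$ vanishes in all coordinates outside $B$.
- By (3), $|y_j-y'_j|\le L\|y_U-y'_U\|+2/k$ for all $y,y'\in Y^k$ and all dependencies.

Every $j\notin B$ lies in a circuit contained in $B\cup\{j\}$. Hence the sets $Y^k$ are uniformly bounded, and a subsequence converges in the Hausdorff metric to a compact set $Z$. This set is $L$-admissible and satisfies $Z_B=[0,1]^B$. By the same circuits, $Z$ is the image of a Lipschitz map $g:[0,1]^B\to\mathbb R^n$ with $g(u)_B=u$.

By Rademacher's theorem, $g$ is differentiable at some interior point. Let $a_1,\dots,a_n\in\mathbb R^B$ be the gradients of its components there. Passing to the limit in difference quotients gives

$$|a_j^\top u|\le L\,\|(a_l^\top u)_{l\in C\setminus\{j\}}\|$$

for all $u\in\mathbb R^B$, all circuits $C$, and all $j\in C$. Thus $a_j$ lies in the span of the other vectors of $C$. In particular, all circuits are linearly dependent. It also follows that the $d$ vectors of any basis of $M$ span all $a_j$. These include the unit vectors $a_j$, $j\in B$, so every basis is linearly independent. Hence the vectors $a_j$ represent $M$ over $\mathbb R$. This contradiction proves the claim.

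Define $\delta\in(0,d)$ by $k^{d-\delta}=k^d-1$, and let $Y$ be an $(i,r)$-packing with $r\le\sigma$. If $2Lr>1$, then $|Y|=O(1)$. Otherwise, let $t\ge0$ be maximal with $k^{-t}\ge2Lr$. Applying the claim on $t$ successive levels covers $Y_B$ by $(k^d-1)^t$ cubes of side $k^{-t}<2kLr$. By (3), the points of $Y$ above one such cube have mutual distance $O(r)$. Their mutual distance is also at least $r$, so there are $O(1)$ of them. In both cases $|Y|=O(r^{-d+\delta})$. Summing over the packings of Lemma 3.1 completes the proof. □

The Fano matroid has rank $3$ and is not representable over $\mathbb R$ [15]. Its rank function is the entropy function of the seven nonzero linear forms of a uniform vector in $\mathbb F_2^3$. Theorems 4.5 and 5.3 therefore give the following.

**Corollary 5.4.** *For the model of the Fano matroid, the optimal exponent $\limsup_{\varepsilon\to0}\log(1+\mathrm{ev}_L(\varepsilon))/\log(1/\varepsilon)$ is smaller than $3$ for every $L$ and tends to $3$ as $L\to\infty$.*

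In particular, $L_0$ must depend on $\gamma$ in Theorem 4.5. In the bound of [20], by contrast, the Lipschitz constant affects only the constant factor.

**Corollary 5.5.** *No algorithm decides whether a given model with rational data has $\kappa<\bar n$. Equivalently, it is undecidable whether there is a $\delta>0$ such that $\mathrm{it}_L(\varepsilon)=O(\varepsilon^{-\bar n+\delta})$ for all $L$. This holds even if $X$ is a unit cube.*

*Proof.* The two properties are equivalent by Theorems 3.3 and 4.5. Yashfe [22, Theorem 1 and the statement following it] proved that no algorithm decides whether a given finite matroid $M$ is almost entropic.

Let $M$ have rank $d$, and let $M'$ arise from $M$ by adding a coloop. Adding an independent fair bit, or deleting the new variable, shows that $M'$ is almost entropic if and only if $M$ is. The matroid $M'$ has rank $d+1$, and its circuits have at most $d+1$ elements. Its model thus has $\bar n=d+1$. By Theorem 5.3(a), $\kappa=\bar n$ holds if and only if $M$ is almost entropic. □

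## 6. Conclusion

For models with rational constraint matrix and dependencies of the form (2), the exponent in the iteration bound of [20] can be lowered to $\kappa$, up to an additive logarithmic term. No method achieves a smaller exponent for all Lipschitz constants. The algorithm of [20] thus adapts to the structure of every model, although no procedure can decide in general whether this structure lowers the exponent at all. Our bounds count iterations and evaluations, not the time needed for the MILPs.

Three questions remain open.

1. What is the optimal exponent if (2) is strengthened to strong monotonicity? Theorem 3.3 still applies, but the function that hides the solution in Lemma 4.1 is not monotone.
2. How fast does the exponent in Corollary 5.4 approach $3$?
3. The constant in our proof of Theorem 3.3 is exponential in $n$. For which families of models can it be made polynomial?
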